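# The alternating linearization bundle method can miss a minimizer from almost every nearby starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating linearization bundle method of Tang, Lv and Jian minimizes $f+h$, where $f$ is nonconvex and $h$ is convex. Its convergence theorem assumes that an adaptively updated convexification parameter reaches an unknown threshold. We ask whether the conclusion holds without this assumption at least for typical starting points. The answer is negative when the bundle keeps all cuts or the active cuts and the proximal parameter is large enough. For a planar problem in which $f+h$ is convex, the method converges to an explicit nonstationary point from almost every point below a parabola. For $h\equiv0$, where it becomes the redistributed proximal bundle method, we give a maximum of two polynomials whose minimizer is missed from almost every point of a neighborhood. We also give second-order conditions for failure, which two standard test functions satisfy. In all these runs no negative linearization error occurs. A partial positive result is proved for the aggregated bundle with $h\equiv0$.

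**Keywords:** Bundle method; Alternating linearization; Local convexification; Nonconvergence

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

in which $f$ is lower-$C^2$ and is known through an oracle for values and subgradients, while $h$ is closed, proper and convex. The following instances will be used. Each has bounded level sets and a unique minimizer.

*Example* 1 (A convex sum with a nonconvex term) For $(u,w)\in\mathbb R^2$, let

$$f(u,w)=\max\{w,\,-w-\tfrac12u^2\},\qquad h(u,w)=\tfrac12u^2.$$

Then $F=\max\{w+\frac12u^2,-w\}$ is convex, with minimum value $0$ at the origin. The test problem L-Mifflin of [1] is also a convex sum with a nonconvex term.

*Example* 2 (A maximum of two polynomials) For $(u,w)\in\mathbb R^{n-1}\times\mathbb R$ with $n\ge2$, let $h\equiv0$ and

$$f(u,w)=\max\{w+2\|u\|^2,\;-w-\|u\|^2+2000\|u\|^2w^2\}.$$

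The minimizer is again the origin.

*Example* 3 (Two standard test functions) Let $h\equiv0$, and let $f$ be the function Crescent [2],

$$\max\{x_1^2+(x_2-1)^2+x_2-1,\;-x_1^2-(x_2-1)^2+x_2+1\},$$

or the nonsmooth Rosenbrock function $8|x_1^2-x_2|+(1-x_1)^2$.

For problem (1), Tang et al. [1] combined the alternating linearization of Kiwiel [3] with the redistributed proximal bundle method of Hare and Sagastizábal [4]. A convexification parameter $\eta$ starts at zero and is raised only when a convexified linearization error becomes negative. The convergence theorems of [1, 4] assume that the final value of $\eta$ is at least a threshold $\rho^{\rm id}$ that convexifies $f$ on a level set. The algorithm cannot check this assumption.

It has long been understood that a remote cut of a nonconvex function may have a misleadingly small error. This is the reason for the locality measures of Mifflin [5] and Kiwiel [6], and for the downshifting used by Dao et al. [7]. Hare et al. [8] avoided the threshold assumption by adding a positive constant to the estimate of $\eta$. Liang et al. [9] obtained complexity bounds when a weak convexity modulus is given. These works modify the method. To our knowledge, none of them determines whether the original rule fails only by coincidence, in which case a random starting point would cure it.

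In this paper, we show that the failure is systematic. The first three results concern a bundle that keeps all cuts or the active cuts.

- In Example 1, under an explicit mild bound on the initial proximal parameter $R_0$, every start $(a,w^0)$ with $a\ne0$ and $w^0<-a^2/4$ leads to $(a/2,0)$ (Theorem 1). No modification that leaves the method unchanged for convex $f$ can prevent this (Corollary 1).
- Let $h\equiv0$ and $f=\max\{p,q\}$, with $p$ convex and $q$ negatively curved along the kink at a nondegenerate minimizer. Under conditions on the slopes and on the curvature across the kink, the method fails for large $R_0$ from most nearby starts on one side or on both sides of the kink (Theorem 2).
- In Example 2, for each sufficiently large $R_0$, it fails from every start in a fixed ball about the minimizer, except possibly on one line (Theorem 3).

For the aggregated bundle with $h\equiv0$ and stabilized parameters, an infinite sequence of stability centers cannot converge to a nonstationary point at which $f$ is smooth (Theorem 4). We do not decide whether that variant typically converges.

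Sect. 2 collects notation and a local estimate, and Sect. 3 states the method. The theorems are proved in Sect. 4 and applied to test problems in Sect. 5. Inner products and unsubscripted norms are Euclidean.

## 2 Preliminaries

Except in Sect. 4.3, $f=\max\{p,q\}$ with $p,q\in C^2(\mathbb R^n)$ and $n\ge2$. We use the following conventions.

- The subdifferential $\partial f(x)$ is the convex hull of the gradients of the pieces that attain the maximum. A point is *stationary* if $0\in\partial f(x)+\partial h(x)$.
- The oracle returns $f(y)$ and the gradient of one maximal piece. According to this piece, $y$ is a *$p$-point* or a *$q$-point*, and the linearization at $y$ is a *$p$-cut* or a *$q$-cut*.
- We write $x=(u,w)\in\mathbb R^{n-1}\times\mathbb R$, $\nu=(0,1)$ and $G=p-q$.
- The Taylor remainder of $q$ is $r_q(x,y)=q(x)-q(y)-\langle\nabla q(y),x-y\rangle$, and $r_p$ is defined likewise.

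**Assumption 1** We have $p(0)=q(0)=0$, $\nabla p(0)=\alpha\nu$ and $\nabla q(0)=-\beta\nu$ with $\alpha,\beta>0$. The function $p$ is convex and, with $\mathcal L=(\beta p+\alpha q)/(\alpha+\beta)$,

$$\nabla^2_{uu}\mathcal L(0)\succ0,\qquad \nabla^2_{uu}q(0)\prec0 .$$

The first inequality is the usual second-order sufficient condition for a local minimum.

**Lemma 1** *Under Assumption 1, there are $c_0>0$ and a closed ball $U$ about the origin such that*

(i) *$f(x)\ge c_0\|x\|^2$ on $U$;*

(ii) *if $x=(u,w)\in U$ and $G(x)=0$, then $w=O(\|u\|^2)$ and $\operatorname{dist}(0,\partial f(x))\ge c_0\|u\|$;*

(iii) *the origin is the only stationary point of $f$ in $U$.*

*Proof* We have $\nabla\mathcal L(0)=0$, $G(x)=(\alpha+\beta)w+O(\|x\|^2)$, and

$$f\ge\mathcal L+\frac{\min\{\alpha,\beta\}}{\alpha+\beta}|G|.$$

On a sufficiently narrow cone $|w|\le\zeta\|u\|$, the function $\mathcal L$ grows quadratically. Outside it, $|G|$ grows linearly and dominates $\mathcal L=O(\|x\|^2)$. This proves (i).

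The expansion of $G$ gives the first part of (ii). Let $g=t\nabla p(x)+(1-t)\nabla q(x)$ satisfy $\|g\|\le\|u\|$. Its last component gives $t=\beta/(\alpha+\beta)+O(\|u\|)$. Its other components are therefore $\nabla^2_{uu}\mathcal L(0)u+o(\|u\|)$, which proves (ii). Claim (iii) follows because neither gradient vanishes near the origin. □

## 3 The method and its bundle

### 3.1 Motivation

Suppose that $h\equiv0$, $p$ is convex and $q$ is concave, and that the model $\check\varphi$ contains a $q$-cut $c$. If a $p$-cut is active at the trial point $y$, then

$$q(y)\le c(y)\le\check\varphi(y)\le p(y).$$

Thus $f(y)=p(y)$, and the invalid cut $c$ has a nonnegative error at $y$. If this persists, the method minimizes $\max\{p,c\}$. That is one subproblem of the convex–concave procedure [10], but the linearization of $q$ is never renewed. Our task is to prove that it does persist.

### 3.2 Bundle notation

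Let $x^k$ be the stability center at iteration $\ell$, and let $i_k$ be its index as a trial point. A trial point $y^i$ with subgradient $g^i$ contributes

$$c_i(x)=f(y^i)+\langle g^i,x-y^i\rangle,\qquad d_i(x)=\tfrac12\|x-y^i\|^2 .$$

Its linearization error is $e_i=f(x^k)-c_i(x^k)$. The model is

$$\check\varphi_\ell(x)=\max_{i\in J_\ell}\Bigl\{c_i(x)-\eta_\ell d_i(x)+\tfrac12\eta_\ell\|x-x^k\|^2\Bigr\}.$$

Each term is affine, and we denote its slope by $\tilde g^i$. When $\eta_\ell=0$, the model is $\max_i c_i$.

Let $\omega_i$ be the simplex multipliers in Step 1 below. Put $J^{\rm act}_\ell=\{i:\omega_i>0\}$, and define the aggregate element by $(c_{-\ell},d_{-\ell})=\sum_i\omega_i(c_i,d_i)$. We consider three updates, all allowed in [1]:

- the *full rule* $J_{\ell+1}=J_\ell\cup\{\ell+1\}$;
- the *active rule* $J_{\ell+1}=J_\ell^{\rm act}\cup\{i_k,\ell+1\}$;
- the *aggregate rule* $J_{\ell+1}=\{-\ell,i_k,\ell+1\}$.

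### 3.3 The algorithm

**Algorithm 1** ([1])

*Step* 0. Choose $x^0=y^0$, $R_0>0$, $M>0$, $\kappa\in(0,1)$ and $\Gamma\ge1$. Put $\ell=k=0$, $\mu_0=R_0$, $\eta_0=0$, $J_0=\{0\}$, and take $s_h^{-1}\in\partial h(x^0)$.

*Step* 1. Let $z^{\ell+1}$ minimize $\check\varphi_\ell+\langle s_h^{\ell-1},\cdot\rangle+\frac12\mu_\ell\|\cdot-x^k\|^2$. Let $\bar\varphi_\ell$ be the $\omega$-combination of the terms of $\check\varphi_\ell$, with slope $s^\ell=\sum_i\omega_i\tilde g^i$.

*Step* 2. Let $y^{\ell+1}$ minimize $\bar\varphi_\ell+h+\frac12\mu_\ell\|\cdot-x^k\|^2$. Put $s_h^\ell=\mu_\ell(x^k-y^{\ell+1})-s^\ell$.

*Step* 3. Compute

$$\delta_\ell=F(x^k)+\tfrac12\eta_\ell\|y^{\ell+1}-x^k\|^2-\bar\varphi_\ell(y^{\ell+1})-h(y^{\ell+1}).$$

Stop if $\delta_\ell=0$. Otherwise call the oracle at $y^{\ell+1}$ and form $J_{\ell+1}$.

*Step* 4. If $F(y^{\ell+1})\le F(x^k)-\kappa\delta_\ell$, put $x^{k+1}=y^{\ell+1}$ and increase $k$ (a *descent step*). Otherwise keep the center (a *null step*).

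*Step* 5. Let $\eta^{\min}$ be the maximum of $-e_i/d_i(x^k)$ over $i\in J_{\ell+1}$ with $d_i(x^k)>0$. Put $\eta_{\ell+1}=\Gamma\eta^{\min}$ if $\eta^{\min}>\eta_\ell$, and $\eta_{\ell+1}=\eta_\ell$ otherwise.

*Step* 6. If $F(y^{\ell+1})>F(x^k)+M$, multiply $\mu$ by $\Gamma$; otherwise keep it. Increase $\ell$ and return to Step 1.

*Remark* 1 We take the bundle elements from their definition [1, (17)], since the update formulas printed there contain sign misprints. A positive stopping tolerance only truncates the run, so our lower bounds on objective values apply to it as well.

**Lemma 2** *Write $x=x^k$, $y=y^{\ell+1}$, $\tau=1/\mu_\ell$ and $E_\ell=f(y)-\bar\varphi_\ell(y)$.*

(i) *If $\eta_\ell=0$, then $\delta_\ell\ge\|y-x\|^2/\tau$ and $F(y)-F(x)=E_\ell-\delta_\ell$. The descent test is equivalent to $E_\ell\le(1-\kappa)\delta_\ell$.*

(ii) *If $h\equiv0$, then $y=z^{\ell+1}=x-\tau s^\ell$, $\bar\varphi_\ell(y)=\check\varphi_\ell(y)$, and*

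$$\Lambda_\ell:=f(x)-\check\varphi_\ell(y)-\frac{\|y-x\|^2}{2\tau}=\min_{\omega}\Bigl\{\sum_i\omega_i\bigl(e_i+\eta_\ell d_i(x)\bigr)+\frac\tau2\Bigl\|\sum_i\omega_i\tilde g^i\Bigr\|^2\Bigr\},\tag{2}$$

*where $\omega$ ranges over the unit simplex. Moreover $\tau\|s^\ell\|^2/2\le\Lambda_\ell\le\delta_\ell$, and $\delta_\ell\le2\Lambda_\ell$ if $\eta_\ell=0$. A null step that preserves $\eta$ and $\mu$ does not increase $\Lambda$.*

*Proof* Step 5 guarantees $e_i+\eta_\ell d_i(x)\ge0$, so $\bar\varphi_\ell(x)\le f(x)$. Comparing the values at $x$ and $y$ of the strongly convex objective in Step 2 gives the inequality in (i). The rest of (i) is a rearrangement.

If $h\equiv0$, then $s_h^\ell=0$ for all $\ell$, and (2) is the dual of the problem in Step 1. The inequalities follow from the signs of its terms. After a null step, each of the three rules keeps the previous optimal combination available in (2). □

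## 4 Convergence and nonconvergence

In Sects. 4.1 and 4.2, Algorithm 1 uses the full rule or the active rule.

### 4.1 A convex sum

**Theorem 1** *In Example 1, let $R_0\ge\max\{3,2/M\}$, and let $\kappa$ and $\Gamma$ be arbitrary. If $x^0=(a,w^0)$ with $a\ne0$ and $w^0<-a^2/4$, then $\eta_\ell\equiv0$, there are infinitely many descent steps, and*

$$x^k\to(a/2,\,0).$$

*At this point $F$ is differentiable, $\nabla F=(a/2,1)$, and $F-\min F=a^2/8$.*

*Proof* By symmetry let $a>0$. Put $\mu=R_0$ and

$$c(u,w)=-w-au+\tfrac12a^2,\qquad \gamma(u,w)=w-c(u,w)=2w+au-\tfrac12a^2 .$$

The piece $q=-w-u^2/2$ satisfies $q\le c$, with equality exactly when $u=a$. On $\Omega=\{\gamma\ge0\}\cup\{u=a\}$, the oracle answers are therefore valid answers for the convex function $\tilde f=\max\{w,c\}$.

We show that every trial point lies in $\Omega$ and that $E_\ell\le2/\mu\le M$. Then $\eta$ stays zero, and $\mu$ stays fixed by Lemma 2(i).

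At first the only cut is $c$. Step 2 then gives $y^{\ell+1}=x^k+(0,1/\mu)$, which increases $\gamma$ by $2/\mu$. Since $E_\ell=\max\{\gamma(y^{\ell+1}),0\}$, the step is a descent step if $\gamma(y^{\ell+1})\le0$. After finitely many iterations the oracle returns the cut $w$. Whatever the outcome of that descent test, the bundle now contains both cuts, the center and the last trial point have first coordinate $a$, and

$$-2/\mu<\gamma(x^k)\le2/\mu .\tag{3}$$

Now consider any iteration with both cuts in the bundle. Let the center be $x=(u,w)$, and let $u'$ be the first coordinate of the last trial point, so that $s_h^{\ell-1}=(u',0)$. If $\theta$ is the total multiplier of $c$, then

$$\bar\varphi_\ell=w-\theta\gamma,\qquad z^{\ell+1}=x-\mu^{-1}(u'-\theta a,\,1-2\theta).$$

The equation $\gamma(z^{\ell+1})=0$ has the solution

$$\theta=\frac{2+au'-\mu\gamma(x)}{4+a^2},$$

and this is the optimal multiplier whenever it lies in $(0,1)$. In that case the first coordinate of $y^{\ell+1}$ is $u^+=(\mu u+\theta a)/(\mu+1)$, and $y^{\ell+1}-z^{\ell+1}=((u'-u^+)/\mu,0)$.

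Let $v,v',v^+$ be $u,u',u^+$ minus $a/2$, and put

$$\sigma=\frac{a^2}{4+a^2},\qquad b(\cdot)=\frac{\mu a\,\gamma(\cdot)}{4+a^2}.$$

The preceding formulas become

$$\theta a=\tfrac a2+\sigma v'-b(x),\qquad v^+=\frac{\mu v+\sigma v'-b(x)}{\mu+1},\qquad b(y^{\ell+1})=\sigma(v'-v^+).\tag{4}$$

Note that $\gamma\le2/\mu$ is equivalent to $b\le(1-\sigma)a/2$. We claim that all remaining centers satisfy

$$0<v\le a/2,\qquad -(1-\sigma)v<b(x)\le\min\{v,(1-\sigma)a/2\}.\tag{5}$$

For the first one this follows from (3).

Fix a center satisfying (5). The first iteration at this center has $v'=v$. While the center is unchanged, the recursion in (4) produces $v_0=v,v_1,v_2,\dots$ with

$$v_j-v_{j+1}=\Bigl(\frac\sigma{\mu+1}\Bigr)^j\frac{(1-\sigma)v+b(x)}{\mu+1}>0,\qquad v_{j+1}\ge\frac{\mu-1}{\mu+1}v\ge\frac v2 .$$

By (5), $-a/2<\sigma v_j-b(x)<a/2$. Hence $0<\theta<1$, which justifies (4) and shows that both cuts remain in the bundle. Each resulting trial point $y$ satisfies

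$$0<b(y)=\sigma(v_j-v_{j+1})\le\min\{v_{j+1},(1-\sigma)a/2\}.$$

Thus $y\in\Omega$ and $E_\ell=\theta\gamma(y)\le2/\mu$, and (5) holds at $y$ if it becomes the center.

As $j$ grows, $E_\ell\to0$, whereas $\delta_\ell\ge\mu(v_0-v_1)^2>0$. So a descent step occurs.

From then on $b(x^k)>0$, so each descent step multiplies $v$ by at most $(\mu+\sigma)/(\mu+1)<1$. Hence $v\to0$, and (5) gives $\gamma(x^k)\to0$. Therefore $x^k\to(a/2,0)$, near which $F=w+u^2/2$. □

**Corollary 1** *Fix the parameters and starting point as in Theorem 1. Consider a deterministic method that sees $f$ only through the oracle and that, for every convex $f$, has the same oracle calls and centers as Algorithm 1. On Example 1, its centers converge to $(a/2,0)$.*

*Proof* The trial points in the preceding proof are also those generated for $\tilde f$, with the same tie-breaking. At these points $f$ and $\tilde f$ give identical answers. By induction on the calls, the method runs identically on the two functions. □

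In particular, testing the linearization errors between all pairs of trial points would not help.

### 4.2 Starting near a nondegenerate minimizer

Let $h\equiv0$ and let Assumption 1 hold. Put

$$\tau=1/R_0,\qquad a=\|u^0\|>0,\qquad D=\{x\in U:\|u-u^0\|\le a/2\}.$$

We call a run *trapped* if $\eta_\ell\equiv0$ and all centers satisfy

$$x^k\in U,\qquad f(x^k)\ge c_1\|u^0\|^2,$$

where $c_1>0$ does not depend on $x^0$ or $R_0$. By Lemma 1, a trapped run has no stationary center, and its centers have no stationary accumulation point.

To prove two theorems at once, we use a scale $\lambda\in\{1,a\}$ and the norm $\|(u,w)\|_\lambda=\|u\|+\lambda|w|$. The following conditions refer to all $y\in D$ and $x\in U$, with $x-y=(\Delta u,\Delta w)$ and a constant $L\ge1$ independent of $x^0$ and $\tau$.

**(C1)** We have $\|\nabla_up(y)\|,\|\nabla_uq(y)\|\le L\lambda$, and

$$|r_p(x,y)|,\,|r_q(x,y)|\le L\|x-y\|_\lambda^2,\qquad r_q(x,y)\le L\lambda^2\Delta w^2-\|\Delta u\|^2/L .$$

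**(C2)** For some $\chi\in[\lambda/L,L\lambda]$, we have $\|\nabla_up\|\le\chi|\partial_wp|$ and $\|\nabla_uq\|\le\chi|\partial_wq|$ on $D$, and

$$\|\Delta u\|\le2\chi|\Delta w|\quad\Longrightarrow\quad r_q(x,y)\ge\lambda^2\Delta w^2/L .$$

Both conditions survive when $U$ is shrunk. We choose the constants in the following order.

First fix $L$. Next shrink $U$ so that $\|\nabla p-\alpha\nu\|\le\varepsilon$ and $\|\nabla q+\beta\nu\|\le\varepsilon$ on $U$, for a sufficiently small $\varepsilon$. Finally choose a sufficiently small $r\in(0,1)$, and require

$$\begin{cases}\|x^0\|^2\le ra,\quad \tau\le ra^2&\text{if }\lambda=1,\\ \|x^0\|\le r,\quad\tau\le r&\text{if }\lambda=a.\end{cases}\tag{6}$$

In both cases

$$\|x^0\|\le r,\quad \tau\le r,\quad a\le\lambda\le1,\quad\lambda\tau\le ra,\quad\lambda^2\tau^2\le ra^2\tau.\tag{7}$$

Constants in $O(\cdot)$ below are independent of $x^0$, $\tau$, $\varepsilon$, $r$ and the iteration number.

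While $\eta=0$ and all cuts come from $U$, the steps have length $O(\tau)$. Since $f(x^k)\le f(x^0)=O(r)$, Lemma 1 gives $\|x^k\|=O(\sqrt r)$. By induction, all trial points stay well inside $U$, and Step 6 does not change $\mu$.

Let $m$ be the first index for which $y^m$ and $y^0$ have different types.

**Lemma 3** *Assume (C1) and (6). If $y^0$ is a $q$-point, assume also (C2). Then $m=O(1/\tau)$, the points $y^1,\dots,y^{m-1}$ give descent steps, $\eta_{m-1}=0$, and $y^0,\dots,y^m$ satisfy $\|u-u^0\|\le a/4$. If (C2) holds, then $\eta_m=0$. Otherwise $\eta_m>0$ is possible only if $0\le G(y^{m-1})\le O(\tau^2)$.*

*Proof* We argue by induction along the steps leading to $y^m$. They use cuts of one type, so $s^\ell$ lies within $\varepsilon$ of $\alpha\nu$ for all of them, or within $\varepsilon$ of $-\beta\nu$ for all of them.

A trial point of the same type as $y^0$ has $E_\ell=O(\tau^2)$, by comparison with the cut at the center. Since $\delta_\ell\ge\tau\|s^\ell\|^2$, it gives a descent step.

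Each step moves $G$ toward the opposite sign by at least a fixed multiple of $\tau$. Hence $m=O(1+\|x^0\|/\tau)$, and the path has length $O(\|x^0\|+\tau)$. Along it, the $u$-components of the gradients are $O(\min\{\lambda,\|x^0\|+\tau\})$. By (6), the total change in $u$ is $O(ra)\le a/4$.

Under (C2), any two of $y^0,\dots,y^m$ satisfy $\|\Delta u\|\le\chi|\Delta w|$. So $r_q\ge0$ for these pairs, and $r_p\ge0$ by convexity. No error is then negative.

Without (C2), the cuts $c_0,\dots,c_{m-1}$ are $p$-cuts and minorize $f$. The only error that can be negative is that of $c_m$ at $y^{m-1}$. It equals $G(y^{m-1})+r_q(y^{m-1},y^m)=G(y^{m-1})+O(\tau^2)$. □

The next lemma shows that if the first crossing of the kink does not reveal the nonconvexity, no later step does.

**Lemma 4** *In the setting of Lemma 3, let $\eta_m=0$. Suppose that $2\alpha\le3\beta$ if $y^0$ is a $p$-point, and that $2\beta\le3\alpha$ if it is a $q$-point. Then the run is trapped.*

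*Proof* Choose $\xi\in[y^{m-1},y^m]$ with $G(\xi)=0$. Call a point *close* if its $\|\cdot\|_\lambda$-distance from $\xi$ is $O(\lambda\tau)$. Only finitely many implied constants will be used. By (7), close points lie in $D$, and by (C1), $y^{m-1}$ and $y^m$ are close. Call an iteration *mixed* if $J_\ell^{\rm act}$ contains cuts of both types.

1\. *The cuts collected so far.* Suppose that $y^0$ is a $q$-point, and let $i<m$. If $x$ is close, then $x-y^i$ satisfies $\|\Delta u\|\le\chi|\Delta w|+O(\lambda\tau)$. Either $\|\Delta u\|\le2\chi|\Delta w|$ and (C2) applies, or $\|x-y^i\|_\lambda=O(\lambda\tau)$ and (C1) applies. In both cases

$$c_i(x)\le f(x)+O(\lambda^2\tau^2)\quad\text{for close }x.\tag{8}$$

The bound (8) also holds for all $p$-cuts and for all cuts generated at close points.

If a $q$-cut $c_i$ is active in iteration $m-1$, then $r_q(y^m,y^i)\le r_q(y^m,y^{m-1})=O(\lambda^2\tau^2)$. By (C2), $y^i$ is close.

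Call a $q$-cut *initial* if it comes from a close point $y^i$ with $i\le m$, using the constants just obtained. Under the full rule, an initial cut is in every $J_\ell$ with $\ell\ge m$. Under the active rule, every $q$-cut in $J_m$ is initial.

2\. *A lower bound on the predicted descent.* Suppose that $\eta_\ell=0$ and that all cuts in $J_\ell$ satisfy (8). We claim that, for a constant $c_2>0$,

$$\delta_\ell\ge c_2a^2\tau\quad\text{if }x^k\text{ or }y^{\ell+1}\text{ is close}.\tag{9}$$

If $\|y^{\ell+1}-x^k\|\ge a\tau$, this follows from Lemma 2(i). Otherwise $x^k$ is close.

Let $g$ be the element of least norm in $\partial f(\xi)$. Then $\|g\|\ge c_0a/2$ by Lemma 1, and $x'=x^k-\tau g$ is close by (C1). Both $\nabla p(\xi)$ and $\nabla q(\xi)$ have inner product at least $\|g\|^2$ with $g$. Expanding $p$ and $q$ at $\xi$ and using (8), we get

$$\check\varphi_\ell(x')\le f(x^k)-\tau\|g\|^2+O(\lambda^2\tau^2).$$

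Testing $x'$ in Step 1 of the algorithm gives $\delta_\ell\ge\Lambda_\ell\ge\tau\|g\|^2/2-O(\lambda^2\tau^2)$. Now (7) yields (9). In particular, such an iteration is a descent step whenever $E_\ell=O(\lambda^2\tau^2)$.

3\. *Iteration $m$ is a mixed descent step.* We treat a $p$-point $y^0$. In the other case, interchange the types and interchange $\alpha$ and $\beta$.

If only $p$-cuts are active, the model value at the trial point is at most $f(x^k)-\tau\alpha^2+O(\varepsilon\tau)$. A $q$-cut with error $e$ takes the value $f(x^k)-e+\tau\alpha\beta+O(\varepsilon\tau)$ there. This and the symmetric argument give

$$\begin{aligned}\text{only $p$-cuts active}&\ \Longrightarrow\ \text{every $q$-cut has }e\ge\tau\alpha(\alpha+\beta)-O(\varepsilon\tau),\\ \text{only $q$-cuts active}&\ \Longrightarrow\ \text{every $p$-cut has }e\ge\tau\beta(\alpha+\beta)-O(\varepsilon\tau).\end{aligned}\tag{10}$$

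Lemma 2(i) and comparison with the cut at the center give $\delta_{m-1}=\tau\alpha^2+O(\varepsilon\tau)$. Both $c_{m-1}$ and $c_m$ belong to $J_m$.

If iteration $m-1$ was a descent step, then $c_m$ has error $0$. Since $f(y^m)\le f(y^{m-1})$, the error of $c_{m-1}$ is at most $\tau\alpha^2+O(\varepsilon\tau)$. The inequality $2\alpha\le3\beta$ implies $\alpha^2<\beta(\alpha+\beta)$, so both cases in (10) are excluded.

If it was a null step, then $c_{m-1}$ has error $0$. The error of $c_m$ is

$$f(y^{m-1})-f(y^m)+\langle g^m,y^m-y^{m-1}\rangle\le\tau\alpha(\kappa\alpha+\beta)+O(\varepsilon\tau).$$

Since $\kappa<1$, both cases are again excluded.

Thus iteration $m$ is mixed. All its cuts come from $D$, so $y^{m+1}$ is close. Comparison with $c_{m-1}$ and $c_m$ gives $E_m=O(\lambda^2\tau^2)$, and part 2 gives a descent step.

4\. *All later iterations.* We prove the following by induction on $\ell\ge m$.

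(a) We have $\eta_\ell=0$, and iteration $\ell$ is mixed.

(b) If $y^{\ell+1}$ is a $q$-point, then it is close, it gives a descent step, and $0\le-G(y^{\ell+1})\le E_\ell=O(\lambda^2\tau^2)$.

We use a consequence of (C1). If $x\in U$, $y\in D$ and $r_q(x,y)\ge0$, then $\|\Delta u\|\le L\lambda|\Delta w|$. Since $\|\nabla G-(\alpha+\beta)\nu\|\le2\varepsilon$ and $L\varepsilon$ is small, it follows that

$$|\Delta w|=O(|G(x)-G(y)|),\qquad\|\Delta u\|=O(\lambda|G(x)-G(y)|).\tag{11}$$

Assume (a) up to $\ell$ and (b) up to $\ell-1$, and put $y=y^{\ell+1}$. All current cuts satisfy (8). Since a $p$-cut is active,

$$c_i(y)\le\check\varphi_\ell(y)\le p(y)\le f(y)\quad\text{for all }i\in J_\ell.\tag{12}$$

To prove (b), let $y$ be a $q$-point. The center is a $p$-point, one of $y^{m-1},y^m$, or a point covered by (b). Hence $G(x^k)\ge-O(\tau)$, and so $|G(y)|=O(\tau)$.

By part 1 and (a), the bundle contains a $q$-cut $c_i$ that is initial or has $i>m$. In either case $y^i$ is close and $|G(y^i)|=O(\tau)$. By (12), $r_q(y,y^i)\ge0$, so (11) gives $\|y-y^i\|_\lambda=O(\lambda\tau)$. Therefore $y$ is close and

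$$0\le-G(y)\le E_\ell\le r_q(y,y^i)=O(\lambda^2\tau^2).$$

By part 2 this is a descent step, with $f(y)\le f(x^k)-\kappa c_2a^2\tau$.

Suppose that $i>m$. Then $y^i$ has been a center, so $f(y)\le f(y^i)-\kappa c_2a^2\tau$. But $G(y)$ and $G(y^i)$ are both $O(\lambda^2\tau^2)$, so (11) gives $|f(y)-f(y^i)|=O(\lambda^2\tau^2)$. This contradicts (7). Hence $c_i$ is initial. In particular, the constant in the closeness of $y$ does not grow during the induction. This proves (b).

We turn to (a) for $\ell+1$. After a descent step, all errors are nonnegative by (12). After a null step, the new cut is a $p$-cut by (b), and its error is nonnegative. Thus $\eta_{\ell+1}=0$.

Let $j\in[m,\ell]$ be the last descent iteration. It leaves in the bundle a $p$-cut and a $q$-cut, both with error $E_j$ at the new center. Give them the weights $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$ in (2). Then

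$$\Lambda_{\ell+1}\le\Lambda_{j+1}\le E_j+\tfrac12\tau\varepsilon^2.\tag{13}$$

We have $E_j=O(\tau^2)$ if $j=m$, if $y^{j+1}$ is a $q$-point, or if $y^{j+1}$ and the center of iteration $j$ are both $p$-points. In the remaining case, that center is a $q$-point covered by (b). Applying (13) to the descent step that produced it gives

$$E_j\le\delta_j\le2\Lambda_j\le O(\tau^2)+\tau\varepsilon^2 .$$

So in every case $\Lambda_{\ell+1}\le O(\tau^2)+\frac32\tau\varepsilon^2$. An iteration that is not mixed has $\Lambda\ge\frac12\tau(\min\{\alpha,\beta\}-\varepsilon)^2$. This proves (a).

5\. *The objective gap.* For every $\ell\ge m$, the bundle contains a $q$-cut $c_i$ from a close point $y^i=(u^i,w^i)$, and its error is nonnegative. Here $\|u^i\|\ge a/2$. By Lemma 1(ii) applied to $\xi$ and by (7), $\lambda|w^i|=O(a^2+\lambda\tau)=O(ra)$. Averaging $f(x^k)\ge p(x^k)$ and $f(x^k)\ge c_i(x^k)$ gives

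$$f(x^k)\ge\mathcal L(x^k)-\frac{\alpha}{\alpha+\beta}\,r_q(x^k,y^i).$$

If $\|x^k\|\le\zeta a$ with $\zeta\le1/4$, then (C1) bounds the right side from below by

$$\frac{\alpha a^2}{16L(\alpha+\beta)}-O\bigl((\zeta+r)^2a^2\bigr).$$

For small fixed $\zeta$ and small $r$, this is at least a fixed positive multiple of $a^2$. If $\|x^k\|>\zeta a$, then $f(x^k)\ge c_0\zeta^2a^2$ by Lemma 1. Earlier centers have larger objective values, so the run is trapped. □

We can now state the two main results for $h\equiv0$.

**Theorem 2** *Let $h\equiv0$, let Assumption 1 hold with $2\alpha\le3\beta$, and fix $\kappa$, $M$ and $\Gamma$. There are $r,K>0$ such that the following hold for starting points and parameters satisfying*

$$0<\|x^0\|^2\le r\|u^0\|,\qquad R_0\ge\frac1{r\|u^0\|^2}.\tag{14}$$

(i) *If $\partial^2_{ww}q(0)>0$ and $2\beta\le3\alpha$, then every such run is trapped.*

(ii) *If $\partial^2_{ww}p(0)>0$, then for each $R_0$ every such run with $p(x^0)>q(x^0)$ is trapped, except for $x^0$ in a set of Lebesgue measure at most $K/R_0$.*

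*Proof* Take $\lambda=1$, so that (14) is (6). Since $\nabla_{uu}^2q(0)\prec0$, Taylor's formula gives (C1) on a small ball.

For (i), choose $\chi>0$ so small that $\nabla^2q(0)$ is positive on the nonzero vectors of the cone $\|\Delta u\|\le2\chi|\Delta w|$. Then (C2) holds on a small ball, and Lemmas 3 and 4 apply.

For (ii), put $T(x)=x-\tau\nabla p(x)$. We claim that $y^{j+1}=T(y^j)$ for $j<m$. Assume this for the earlier steps. As $U$ shrinks, we have, uniformly for $i\le j$,

$$r_p(T(y^j),y^i)=\bigl(\tfrac12\partial^2_{ww}p(0)+o(1)\bigr)\,\alpha^2\tau^2(j+1-i)^2 .$$

This is strictly smallest for $i=j$. So $c_j$ is the unique largest cut at $T(y^j)$, and this point solves the subproblem. The claim follows.

By Lemmas 3 and 4, a run that is not trapped must reach the layer

$$\{x\in U:0\le G(x)\le O(\tau^2)\}$$

after $j=O(1/\tau)$ applications of $T$ within $U$. The layer has measure $O(\tau^2)$, because $\partial_wG$ is bounded away from zero. On $U$, the map $T$ is injective and has Jacobian determinant at least $1-O(\tau)$. For each such $j$, the corresponding starting points therefore have measure $O(\tau^2)$. Summing over $j$ gives $O(\tau)$. □

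**Theorem 3** *In Example 2, fix $\kappa$, $M$ and $\Gamma$. There is $r>0$ such that the run is trapped for every $R_0\ge1/r$ and every $x^0$ with $\|x^0\|\le r$ and $u^0\ne0$.*

*Proof* Assumption 1 holds with $\alpha=\beta=1$. For $x=(u,w)$ and $y=(\hat u,\hat w)$, direct expansion gives

$$r_q(x,y)=-\|\Delta u\|^2+2000\Bigl(\|\hat u\|^2\Delta w^2+2(w+\hat w)\Delta w\langle\hat u,\Delta u\rangle+w^2\|\Delta u\|^2\Bigr).$$

If $U$ has radius $\varrho$, the middle term in the parentheses has absolute value at most $\frac12\|\hat u\|^2\Delta w^2+8\varrho^2\|\Delta u\|^2$. For small $\varrho$, it follows that

$$1000\|\hat u\|^2\Delta w^2-\tfrac32\|\Delta u\|^2\le r_q(x,y)\le3000\|\hat u\|^2\Delta w^2-\tfrac12\|\Delta u\|^2 .$$

Also $r_p=2\|\Delta u\|^2$. On $D$ we have $a/2\le\|\hat u\|\le3a/2$ and

$$\|\nabla_up\|\le6a,\qquad \partial_wp=1,\qquad\|\nabla_uq\|\le3a,\qquad|\partial_wq|\ge\tfrac12 .$$

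Hence (C1) holds with $\lambda=a$ and an absolute constant $L$. If $\|\Delta u\|\le12a|\Delta w|$, then $r_q\ge(250-216)a^2\Delta w^2$. So (C2) holds with $\chi=6a$. Lemmas 3 and 4 now apply with the second case of (6). □

*Remark* 2 (1) In Theorem 2(i), draw $x^0$ uniformly from the ball of radius $t\le r$. Then (14) holds, and the run is trapped, with probability at least

$$1-O(t^{n-1})-O\bigl((R_0t^2)^{-(n-1)/2}\bigr).$$

A closer start together with a sufficiently conservative proximal parameter thus makes failure nearly certain.

(2) The run on $tf$ with parameters $(R_0,M)$ is the run on $f$ with $(R_0/t,M/t)$. Increasing $M$ does not affect the proofs. So for any prescribed parameters, a small positive multiple of Example 2 fails from almost every nearby start.

### 4.3 The aggregate rule

The proofs above rely on an old cut being kept separately from newer ones. Under aggregation, the possible limits are restricted whatever the final value of $\eta$.

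**Theorem 4** *Let $h\equiv0$, let $f$ be lower-$C^2$ on $\mathbb R^n$, and use the aggregate rule. Suppose that $\eta_\ell$ and $\mu_\ell$ are eventually constant, that there are infinitely many descent steps, and that $x^k\to\bar x$. Then $\langle g,g'\rangle\le0$ for some $g,g'\in\partial f(\bar x)$. In particular, $\bar x$ is stationary if $\partial f(\bar x)$ is a singleton or if $n=1$.*

*Proof* Let $\eta$ and $1/\tau$ be the final parameters. Since $f(x^k)$ converges, $\delta_\ell\to0$ along descent steps. After such a step, the aggregate term of the new model has slope $(1+\eta\tau)s^\ell$, and

$$e_{-\ell}+\eta d_{-\ell}(x^{k+1})=f(x^{k+1})-f(x^k)+\delta_\ell\le\delta_\ell .$$

Lemma 2(ii) gives $\Lambda_{\ell+1}=O(\delta_\ell)$. Null steps do not increase $\Lambda$, so $s^\ell\to0$ and $y^\ell\to\bar x$ along the whole sequence.

Suppose that the conclusion is false. Then $\partial f(\bar x)$ has a compact convex neighborhood $B$ in which all pairwise inner products are at least some $c>0$. By outer semicontinuity, at late iterations $B$ contains the slopes of the two nonaggregate terms. It also contains all subgradients on $[x^k,y^{\ell+1}]$.

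Fix a late descent iteration $\ell$. By the mean value theorem [11, Theorem 2.3.7], $f(y^{\ell+1})-f(x^k)=-\tau\langle\hat g,s^\ell\rangle$ for a subgradient $\hat g$ at a point of this segment. Thus $\hat g\in B$ and $\langle\hat g,s^\ell\rangle>0$.

For $j\ge\ell$, the vector $s^{j+1}$ is a convex combination of a point of $B$ and either $s^j$ or $(1+\eta\tau)s^j$. By induction,

$$\langle\hat g,s^j\rangle\ge\min\{c,\langle\hat g,s^\ell\rangle\}>0\quad\text{for all }j\ge\ell .$$

This contradicts $s^j\to0$. □

## 5 Results for test problems

The statements in this section follow from the theorems and involve no numerical experiments. They concern the full and active rules.

`Example 1`: The parameters used in [1] are $M=5$, $R_0=10$, $\kappa=0.3$ and $\Gamma=2$, and they satisfy the hypothesis of Theorem 1. From $x^0=(2,-2)$, the centers converge to $(1,0)$. Since $\delta_\ell\to0$ along descent steps, every positive stopping tolerance is eventually met. The returned point has $F\ge1/2$, although $F$ is convex with minimum $0$.

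`Crescent`: With $(u,w)=(x_1,-x_2)$, the pieces are $p=w+u^2+w^2$ and $q=-3w-u^2-w^2$.

`Nonsmooth Rosenbrock`: The pieces are $p,q=\pm8(x_1^2-x_2)+(1-x_1)^2$. We place the origin at $(1,1)$, with the $u$-axis along $(1,2)/\sqrt5$ and the $w$-axis along $(2,-1)/\sqrt5$.

In both of the last two problems $p$ is convex. Table 1 lists the remaining data.

**Table 1** Data at the minimizer for Example 3

| Problem | $\alpha$ | $\beta$ | $\partial^2_{uu}\mathcal L$ | $\partial^2_{uu}q$ | $\partial^2_{ww}p$ |
|---|---|---|---|---|---|
| Crescent | $1$ | $3$ | $1$ | $-2$ | $2$ |
| Nonsmooth Rosenbrock | $8\sqrt5$ | $8\sqrt5$ | $2/5$ | $-14/5$ | $72/5$ |

Theorem 2(ii) applies to both. Draw $x^0$ uniformly from the part of the ball of radius $t$ about the minimizer where $p>q$. The probability that the run is trapped tends to one as first $R_0\to\infty$ and then $t\to0$.

## References

1. Tang, C., Lv, J., Jian, J.: An alternating linearization bundle method for a class of nonconvex nonsmooth optimization problems. J. Inequal. Appl. **2018**, 101 (2018)
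2. Lukšan, L., Vlček, J.: Test problems for nonsmooth unconstrained and linearly constrained optimization. Technical Report 798, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague (2000)
3. Kiwiel, K.C.: An alternating linearization bundle method for convex optimization and nonlinear multicommodity flow problems. Math. Program. **130**(1), 59–84 (2011)
4. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**(5), 2442–2473 (2010)
5. Mifflin, R.: A modification and an extension of Lemaréchal's algorithm for nonsmooth minimization. Math. Program. Stud. **17**, 77–90 (1982)
6. Kiwiel, K.C.: Methods of Descent for Nondifferentiable Optimization. Lecture Notes in Mathematics, vol. 1133. Springer, Berlin (1985)
7. Dao, M.N., Gwinner, J., Noll, D., Ovcharova, N.: Nonconvex bundle method with application to a delamination problem (2014). arXiv:1401.6807
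8. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**(1), 1–28 (2016)
9. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems (2023, revised 2026). arXiv:2303.14896
10. Lipp, T., Boyd, S.: Variations and extension of the convex–concave procedure. Optim. Eng. **17**(2), 263–287 (2016)
11. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
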